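# Learning Bayesian Networks with Low Rank Conditional Probability Tables from Observational Data Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we learn binary Bayesian networks with rank 2 conditional probability tables from i.i.d. samples. Barik and Honorio (2019) recover such networks by querying a black-box for conditional probabilities, under faithfulness and a non-degeneracy condition on the non-terminal nodes. They ask whether observational data suffice. We show that they do when the table entries are bounded away from zero. With no further assumption and no bound on the degrees, our method uses polynomial time and samples and returns a rank 2 network that matches the probability of every assignment within a factor $e^{\pm\epsilon}$. Under a weaker form of the non-degeneracy condition, it recovers the directed structure from $\mathrm{poly}(k)\log n$ samples, where $n$ is the number of nodes and $k$ bounds the size of the Markov blankets. Under faithfulness instead, a variant recovers the Markov equivalence class in polynomial time. Both methods use only moments of order at most four.

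## 1 Introduction

**Motivation.** Finding the structure of a general Bayesian network is NP-hard, even with unlimited data (Chickering et al., 2004). It is therefore useful to identify families of conditional probability tables (CPTs) for which the problem is tractable on every graph. A basic family consists of the *rank 2* tables, in which the effects of the parents add up. It also appears as the conditional linear family (Qaqish, 2003), in triangular systems of binary variables (Wermuth et al., 2009), and in linear threshold models on acyclic graphs (Feng and Chen, 2023).

**Related work.** The closest result is the main theorem of Barik and Honorio (2019, Theorem 3). It recovers a faithful rank 2 network from $O(nk^3\log^4 n)$ conditional probability queries by repeatedly removing terminal nodes. It assumes that the conditional probability of each non-terminal node, given the other nodes, has a nonzero Fourier coefficient of degree two. Each query fixes all other variables, or a whole Markov blanket, so simulating it by rejection sampling has exponential cost.

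General methods for observational discrete data are exponential in some graph parameter. This is the degree for Abbeel et al. (2006), the in-degree for Mokhtarian et al. (2021), and the size of a Markov boundary for Gao and Aragam (2021), who also need an entropy condition. Franquesa Monés et al. (2026) use $n^{O(s)}$ independence tests, where $s$ is the size of the largest undirected clique of the essential graph. They also show that $2^{\Omega(s)}$ tests are necessary.

A rank 2 network is a linear structural equation model whose errors are uncorrelated but dependent. Methods for linear models typically restrict the error variances (Ghoshal and Honorio, 2018) or need independent errors (Wang and Drton, 2020). Mesters et al. (2026) allow mean-independent errors and prove generic identifiability. Their test for a source node uses powers of a single variable. Every function of one bit is affine, so on binary data every node passes that test.

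**Contribution.** We remove the black-box, and we show that neither faithfulness nor non-degeneracy is needed to learn an accurate rank 2 network. Each of these two conditions, without the other, then gives a structural guarantee. Table 1 summarizes the results.

We regress every product of at most three variables on all the variables, and order the nodes so that no product uses a node placed after its factors. That non-ancestors have zero coefficients in such a regression is the idea of *ancestor regression* (Schultheiss and Bühlmann, 2023), where the response is a nonlinear function of one variable. Our main step is a converse. *Every* ordering that approximately passes our test gives an accurate rank 2 network, even if it is far from a topological order. A greedy search therefore never has to backtrack. The proof uses arc reversals (Shachter, 1986), with an identity that bounds the error of each reversal directly by fourth moments.

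We add one hypothesis to those of Barik and Honorio, a lower bound on the table entries. Our exponents are not optimized, and our exponent of $k$ is larger than the one in their query bound.

**Table 1.** Guarantees for rank 2 networks. F is faithfulness, N is non-degeneracy, and P is positivity. Polynomial dependence on the accuracy, the margins and the positivity parameter is suppressed. All methods take polynomial time. "DAG" excludes the direction of an edge between the last two nodes removed.

| Method | Queries | Observational samples | Conditions | Output |
|---|---|---|---|---|
| Barik and Honorio | $O(nk^3\log^4 n)$ | none | F, N | DAG |
| Barik and Honorio | $O(nk^3\log^4 k)$ | $O(n)$ | F, N, matrix conditions | DAG |
| Our Theorem 3 | none | $O(k^2n^{10}\log n)$ | P | pointwise accurate network |
| Our Theorem 4 | none | $O(k^8\log n)$ | P, weaker N | DAG |
| Our Theorem 5 | none | $O(k^2n^{10}\log n)$ | P, F | equivalence class |

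## 2 Preliminaries

Let $G$ be a directed acyclic graph (DAG) on $V=\{1,\dots,n\}$, and let $X\in\{-1,1\}^n$ have distribution $P$. The parents of $i$ are $\pi_G(i)$. Its Markov blanket $\mathrm{MB}_G(i)$ consists of its parents, its children and their other parents. A node without children is *terminal*. A set is *ancestral* if it contains the parents of all its members. We write $G[S]$ for an induced subgraph, and $S+i$ and $S-i$ for adding and deleting a node. Throughout, $k$ is a known integer with $|\mathrm{MB}_G(i)|<k$ for all $i$. The choice $k=n$ is always valid.

Every function on the cube has a Fourier expansion $p=\sum_B\hat p(B)\chi_B$, where $\chi_B(x)=\prod_{j\in B}x_j$. We write $p[j]$ for the coefficient of $x_j$, and put $x_0=X_0=1$. We use three norms:
$$\|p\|_P=(\mathbb E\,p(X)^2)^{1/2}\ \le\ \|p\|_\infty=\max_x|p(x)|\ \le\ \|p\|_1=\sum_B|\hat p(B)|.$$
The last two are equal when $p$ is affine. Also, $\|pp'\|_1\le\|p\|_1\|p'\|_1$.

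**Definition 1 (Rank 2 network).** The pair $(G,P)$ is a rank 2 network if
$$P(x)=\prod_{i\in V}\frac{1+x_i\mu_i(x)}2,$$
where each $\mu_i$ is an affine function of $x_{\pi_G(i)}$ with $\|\mu_i\|_1\le1$.

Equivalently, each CPT is a sum of tables that involve the node and at most one parent. This is rank 2 representability as defined by Barik and Honorio.

**Definition 2 (Network fitted to an ordering).** Let $L_U$ be the orthogonal projection in $L^2(P)$ onto the affine functions of $x_U$. For an ordering $\sigma$ of $V$, let $\mathrm{pre}_\sigma(i)$ be the set of nodes before $i$. The *predictor* of $i$ is $\ell_i^\sigma=L_{\mathrm{pre}_\sigma(i)}x_i$, and
$$P_\sigma(x)=\prod_{i\in V}\frac{1+x_i\ell^\sigma_i(x)}2 .$$

If $\sigma$ is a topological order of a rank 2 network, then $P_\sigma=P$. For other orderings, $P_\sigma$ need not even be nonnegative.

**Definition 3 (Defect).** For $|B|\le3$, let $\theta_i(B)=(L_V\chi_B)[i]$. The defect of $U\subseteq V$ is
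$$D(U)=\max_{B\subseteq U,\ |B|\le3}\ \sum_{j\in V\setminus U}|\theta_j(B)|.$$
The defect $D(\sigma)$ of an ordering is the largest defect of its prefixes.

## 3 Method and Theoretical Analysis

The following two assumptions hold in all our results.

**Assumption 1 (Low rank CPTs).** $(G,P)$ is a rank 2 network.

**Assumption 2 (Positivity).** For a known $\lambda\in(0,1]$, every table entry is at least $\lambda/2$. Equivalently, $\|\mu_i\|_1\le1-\lambda$ for all $i$.

In particular, $P$ has full support, so the projections above have unique coefficients. Structure recovery from passive data needs some condition of this kind. If a root takes one of its values with probability $\lambda/2$, its outgoing edges cannot be detected from $o(1/\lambda)$ samples.

### 3.1 Problem Description

**Problem 1 (Learning without a black-box).** Given only i.i.d. samples from $P$, can we find a rank 2 network close to $P$ with polynomial time and samples? When can we also recover $G$ or its Markov equivalence class?

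### 3.2 Theoretical Result

All proofs are in Appendix A.

**Analyzing Terminal Nodes.** A terminal node never enters the regression of a product of other variables. More generally, the following holds.

**Theorem 1.** *If $B$ contains neither $i$ nor a descendant of $i$, then $\theta_i(B)=0$. Moreover, $\|L_V\chi_B\|_1\le2/\lambda$ for every $B$.*

Hence every nonempty set $S$, ancestral or not, has a node $i$ with $\theta_i(B)=0$ for all $B\subseteq S-i$. One such node is the last node of $S$ in a topological order.

**Analyzing Non-Terminal Nodes.** A non-terminal node may have the same property, exactly or approximately. We show that treating it as terminal does little harm. We first need a comparison of norms.

**Lemma 1.** *If $p$ has degree at most two and depends on at most $M\ge1$ variables, then $\|p\|_1^2\le33M^2\lambda^{-3}\|p\|_P^2$.*

Now consider swapping two consecutive nodes $i,c$ of an ordering. Let $T$ be the set of nodes before both, and define
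$$h=L_Tx_i,\quad m=L_Tx_c,\quad r=x_i-h,\quad s=x_c-m,\quad w=\frac{\mathbb E[rs]}{\mathbb E[r^2]},\quad u=\frac{\mathbb E[rs]}{\mathbb E[s^2]}. \tag{1}$$
Before the swap, the predictors of $i$ and $c$ are $h$ and $m+wr$. After it, they are $h+us$ and $m$. No other predictor changes.

**Lemma 2.** *Let $q=w(1-h^2)-u(1-m^2)$. Then*
$$(1+x_ih)\big(1+x_c(m+wr)\big)-(1+x_cm)\big(1+x_i(h+us)\big)=x_ix_c\,q. \tag{2}$$
*Suppose also that $T$, $T+i$ and $T+c$ have defect at most $\Delta$, that $\|h\|_1,\|m\|_1\le1$, and that $q$ depends on at most $M\ge1$ variables. Then $\|q\|_1\le264M^2\lambda^{-3}\Delta$.*

This bound does not involve the errors of earlier swaps. Along a sequence of swaps the errors therefore only add up, which gives our central result. Fix $c_0=10^{-5}$.

**Theorem 2.** *Let $\sigma$ be any ordering, let $0<\epsilon\le1$, and put $(J,M)=(n^2,n)$. If*
$$D(\sigma)\le\frac{c_0\,\epsilon\lambda^7}{JM^2},$$
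*then for all $i$ and $x$,*
$$\|\ell_i^\sigma\|_1\le1-\frac{\lambda^3}{20},\qquad \Big|\log\frac{P_\sigma(x)}{P(x)}\Big|\le\frac\epsilon2,\qquad \big|\ell_i^\sigma(x)-\mathbb E[X_i\mid x_{\mathrm{pre}_\sigma(i)}]\big|\le\frac\epsilon2 .$$
*If $\sigma$ is obtained from a topological order by moving one node to the end, the same holds with $(J,M)=(k,k)$.*

In particular, $D(\sigma)=0$ implies $P_\sigma=P$. The moments of order at most four therefore determine $P$ among positive rank 2 networks.

Order three is not enough. Take three uniform roots, $\mu_4=(x_1+x_2+x_3)/4$, and $\sigma=(1,2,4,3)$. Then $w=1/4$, $u=2/7$ and $q=x_1x_2/28$. So $P_\sigma$ is a positive rank 2 network, and $P-P_\sigma=x_1x_2x_3x_4/448$.

### 3.3 Algorithm

Let $\widehat{\mathbb E}$ denote the sample mean. We estimate projections by a linear program similar to the Dantzig selector (Candès and Tao, 2007). Define $\mathrm{fit}(B,U,R)$ to be an affine function $\ell$ of $x_U$ that minimizes
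$$\max_{j\in U\cup\{0\}}\big|\widehat{\mathbb E}[(\chi_B-\ell)X_j]\big|\quad\text{subject to }\|\ell\|_1\le R .$$
Put $\hat\theta_i(B)=\mathrm{fit}(B,V,2/\lambda)[i]$. Given a tolerance $\eta$, a node $i\in S$ *passes in $S$* if $|\hat\theta_i(B)|\le\eta$ for all $B\subseteq S-i$ with $|B|\le3$. The numbers $\hat\theta_i(B)$ are computed once, on all of $V$, and are not updated when nodes are removed.

**Algorithm 1: getNetwork$(\eta)$**

1. Set $S\leftarrow V$ and let $\sigma$ be the empty list.
2. While $S\neq\emptyset$, find all nodes that pass in $S$. Put them at the front of $\sigma$, in any order, and delete them from $S$. If there are none, report failure.
3. Set $\hat\mu_i=\mathrm{fit}(\{i\},\mathrm{pre}_\sigma(i),1)$ for every $i$.
4. Return the rank 2 network $\hat P(x)=\prod_i(1+x_i\hat\mu_i(x))/2$.

## 4 Analysis in Finite Sample Regime

One concentration event serves all three guarantees. Define
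$$N(\eta,\delta)=\frac{512\,k^2}{\lambda^4\eta^2}\log\frac{2(n+1)^4}{\delta}.$$

**Lemma 3.** *With at least $N(\eta,\delta)$ samples, the following hold simultaneously with probability at least $1-\delta$.*

*(a) $|\widehat{\mathbb E}\chi_B-\mathbb E\chi_B|\le\eta$ for all $|B|\le4$.*

*(b) $|\hat\theta_i(B)-\theta_i(B)|\le\eta$ for all $i$ and all $|B|\le3$.*

*(c) Whenever $\|L_Ux_i\|_1\le1$, the error $d=\mathrm{fit}(\{i\},U,1)-L_Ux_i$ satisfies $\|d\|_1\le9n^2\eta/\lambda$. If, in addition, $U$ is ancestral or a singleton, then $|d[j]|\le\eta$ for all $j\in U$.*

### 4.1 Without Further Assumptions

**Theorem 3.** *Let $0<\epsilon\le1$ and $\eta=c_0\epsilon\lambda^7/(2n^5)$. Given $N(\eta,\delta)$ samples, with probability at least $1-\delta$, Algorithm 1 returns a rank 2 network with*
$$e^{-\epsilon}\le\hat P(x)/P(x)\le e^{\epsilon}\qquad\text{for every }x\in\{-1,1\}^n .$$

This implies closeness in total variation and in Kullback–Leibler divergence. It also determines the answer to every conditional probability query within a factor $e^{\pm2\epsilon}$, however rare the conditioning event is.

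**Sample and Time Complexity.** The sample size is $N=O(k^2n^{10}\lambda^{-18}\epsilon^{-2}\log(n/\delta))$. Here and in the next two subsections, the time is $O(Nn^4)+\mathrm{poly}(n,\log N)$ (see Appendix B).

### 4.2 With Non-Degenerate Non-Terminal Nodes

Let $S_0=V$, and obtain $S_{t+1}$ from $S_t$ by deleting the terminal nodes of $G[S_t]$.

**Assumption 3 (Non-degeneracy).** There are known $\beta,\gamma\in(0,1]$ with the following two properties. Every edge $j\to i$ has $|\mu_i[j]|\ge\gamma$. Whenever $|S_t|\ge3$ and $i$ is non-terminal in $G[S_t]$, the function $\mathbb E[X_i\mid x_{S_t-i}]$ has $\|\cdot\|_\infty$-distance at least $\beta$ from every affine function.

The recursion of Barik and Honorio visits the same sets $S_t$. On each, it needs a nonzero Fourier coefficient of degree two for every non-terminal node, and a lower bound $b$ on the nonzero coefficients of degree at most two. We have $\|f-\ell\|_\infty\ge|\hat f(B)|$ for affine $\ell$ and $|B|\ge2$. So their conditions imply Assumption 3 with $\beta=\gamma=b$.

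**Theorem 4.** *Suppose that Assumption 3 holds. Run Algorithm 1 with $\eta=c_0\min(\beta,\gamma)\lambda^7/(2k^3)$ on $N(\eta,\delta)$ samples, and put $\hat\pi(i)=\{j\in V:|\hat\mu_i[j]|>\gamma\lambda/2\}$. With probability at least $1-\delta$, the resulting DAG is $G$, with one possible exception: if some $S_t$ consists of two adjacent nodes, their edge may be reversed.*

Both directions of the exceptional edge represent $P$ with rank 2 tables. The algorithm of Barik and Honorio stops before these two nodes.

**Sample Complexity.** The sample size is $O(k^8\lambda^{-18}\min(\beta,\gamma)^{-2}\log(n/\delta))$. If only the black-box is available, the chain rule produces one sample from $n$ single-bit draws. With the other parameters fixed, Theorem 4 then needs $O(n\log n)$ draws, compared with the earlier $O(n\log^4n\log\log n)$. Both $\log n$ samples and $n\log n$ draws are of optimal order in $n$ (see Appendix B).

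### 4.3 With Faithfulness

On some graphs, Assumption 3 fails for all parameter values. This happens whenever $n\ge3$ and a root has a Markov blanket of size one. For such networks we use faithfulness instead.

For distinct nodes $a,b\notin U$, define the *influence*
$$I(a,b\mid U)=\tfrac12\max_{x_U}\big|\mathbb E[X_a\mid X_b=1,x_U]-\mathbb E[X_a\mid X_b=-1,x_U]\big| .$$
It vanishes exactly when $X_a$ and $X_b$ are independent given $X_U$. Let $\hat I$ be its empirical version.

**Assumption 4 (Faithfulness margin).** There is a known $\omega\in(0,1]$ such that, for every DAG $H$ Markov equivalent to $G$, we have $I(a,b\mid U)\ge\omega$ in the following two cases, where $W=U\cup\{a,b\}$.

(i) $W$ is ancestral in $H$ and $b\in\mathrm{MB}_{H[W]}(a)$.

(ii) $|U|\le2$, and $W$ consists of a node and some of its parents in $H$.

In both cases, $a$ and $b$ are adjacent or have a common child in $U$. Every faithful network therefore satisfies Assumption 4 for some $\omega>0$.

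Like the method of Mokhtarian et al. (2021), the next algorithm removes one node at a time after local tests. For rank 2 tables, independence tests with at most two conditioning variables turn out to be enough.

**Algorithm 2: getEquivalentDAG$(\eta,\omega)$**

Start with $S=V$, and repeat these steps until $S$ is empty.

1. For each $i$ that passes in $S$, put $C_i=\{j\in S-i:|\mathrm{fit}(\{i\},S-i,1)[j]|>\omega/2\}$.
2. *Accept* such an $i$ if $\hat I(a,b\mid U)>\omega/2$ whenever $|U|\le2$ and $i\in U\cup\{a,b\}\subseteq C_i+i$.
3. Choose one accepted node $i$, give it the parent set $C_i$, and delete it from $S$. If there is none, report failure.

**Theorem 5.** *Suppose that Assumption 4 holds. Let $\epsilon=\omega^5/200$ and $\eta=c_0\epsilon\lambda^7/(2n^5)$. Given $N(\eta,\delta)$ samples, with probability at least $1-\delta$, Algorithm 2 returns a DAG Markov equivalent to $G$.*

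**Sample Complexity.** The sample size is $O(k^2n^{10}\lambda^{-18}\omega^{-10}\log(n/\delta))$. Samples and time are thus polynomial in $n$, $1/\lambda$ and $1/\omega$, whatever the degrees and clique sizes of $G$.

**Concluding Remarks.** Positive rank 2 networks can be learned in polynomial time from observational data. For such networks, this answers the question with which Barik and Honorio close their paper. Our proof relies on the conditional variances being quadratic, and it does not cover higher ranks. Higher ranks, smaller exponents, and learning in total variation without positivity remain open.

# Appendix

## A Detailed Proofs of Theorems and Lemmas

We label the nodes so that $1,\dots,n$ is a topological order of $G$, and write $V_t=\{1,\dots,t\}$. Put $\xi_a=x_a-\mu_a$, $\xi_0=1$ and $v_a=\mathbb E\xi_a^2$. Given the earlier variables, $\xi_a$ has mean zero and variance $1-\mu_a^2\ge\lambda$ for $a\ge1$. Thus $\xi_0,\dots,\xi_n$ is an orthogonal basis of the affine functions, with $v_a\ge\lambda$ and $\|\xi_a\|_1\le2$.

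For a function $p$, put $p_n=p$. For $a=n,\dots,1$, write $p_a=p_a'+x_ag_a$, where $p_a'$ and $g_a$ depend only on $x_1,\dots,x_{a-1}$. Then put $p_{a-1}=p_a'+\mu_ag_a$. This is the conditional expectation of $p_a$ given the earlier variables, and its degree is no larger. Telescoping gives an orthogonal expansion,
$$p=\mathbb Ep+\sum_{a\in V}\xi_ag_a,\qquad\|p\|_P^2\ge(\mathbb Ep)^2+\lambda\sum_a\|g_a\|_P^2, \tag{3}$$
with $\deg g_a\le\deg p-1$. We have $\|p_a\|_1=\|p'_a\|_1+\|g_a\|_1$ and $\|p_{a-1}\|_1\le\|p'_a\|_1+(1-\lambda)\|g_a\|_1$. Summing over $a$ gives
$$|\mathbb Ep|+\lambda\sum_a\|g_a\|_1\le\|p\|_1. \tag{4}$$

### A.1 Proof of Theorem 1

In the orthogonal basis, $L_Vp=\mathbb Ep+\sum_{a\in V}\xi_a\,\mathbb E[\xi_ap]/v_a$. By (3), $|\mathbb E[\xi_ap]|=|\mathbb E[\xi_a^2g_a]|\le v_a\|g_a\|_1$. Hence (4) gives $\|L_Vp\|_1\le2\|p\|_1/\lambda$.

Reading off the coefficient of $x_i$ gives
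$$(L_Vp)[i]=\mathbb E[Z_ip],\qquad Z_i=\frac{\xi_i}{v_i}-\sum_{c:\ i\in\pi_G(c)}\mu_c[i]\frac{\xi_c}{v_c},\qquad\|Z_i\|_1\le\frac{2k}\lambda. \tag{5}$$
This is the usual formula for the inverse covariance of a linear structural equation model (see Loh and Bühlmann, 2014).

Suppose that $B$ contains neither $i$ nor a descendant of $i$, and let $a$ be $i$ or one of its children. Then $B$ consists of non-descendants of $a$, so $\mathbb E[\xi_a\chi_B]=0$ by the local Markov property. Thus $\theta_i(B)=0$. ∎

### A.2 Proof of Lemma 1

Let $p$ depend only on $x_A$, where $|A|\le M$. Apply (3) to $p$, and then to each affine function $g_a$. This gives constants $b$ and $b_{al}$ with
$$p=b+\sum_{a\in V}\sum_{0\le l<a}b_{al}\,\xi_a\xi_l,\qquad\|p\|_P^2\ge b^2+\lambda^2\sum_{a,l}b_{al}^2 .$$

Let $\mathbb E_z$ denote expectation when $X_A$ is clamped to $z$ and the other nodes are drawn in order from their tables. Put $(\Pi\varphi)(z)=\mathbb E_z\varphi$, so that $\Pi p=p$. One obtains $\Pi\varphi$ by substituting $\mu_a$ for $x_a$, for $a\notin A$ in decreasing order, and reducing to multilinear form after each substitution. Hence $\|\Pi\varphi\|_1\le\|\varphi\|_1$.

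Under $\mathbb E_z$, each $\xi_a$ with $a\in V\setminus A$ still has conditional mean zero and conditional variance at least $\lambda$. So $\Pi(\xi_a\xi_l)=0$ for such $a$ and all $l<a$.

Now fix $a\in A$. In $\xi_a$, substitute $x_l=\mu_l+\xi_l$ for $l\in V\setminus A$ in decreasing order. This gives constants $e_{al}$ with
$$\xi_a=(\text{an affine function of }x_A)+\sum_{l\in V\setminus A,\ l<a}e_{al}\,\xi_l .$$
For these $l$, orthogonality under $\mathbb E_z$ yields $\Pi(\xi_a\xi_l)=e_{al}\Pi(\xi_l^2)$. It also yields
$$\lambda\sum_le_{al}^2\le\mathrm{Var}_z(\xi_a)=\mathrm{Var}_z(\mu_a)\le1.$$

Define $e_{al}=1$ for the remaining indices $l<a$. They lie in $A\cup\{0\}$, and there are at most $M$ of them. Then $\|\Pi(\xi_a\xi_l)\|_1\le4|e_{al}|$ for all $a\in A$ and $l<a$, and
$$\sum_{a\in A}\sum_{l<a}e_{al}^2\le M(M+1/\lambda)\le2M^2/\lambda.$$
By the Cauchy–Schwarz inequality,
$$\|p\|_1^2=\|\Pi p\|_1^2\le\Big(|b|+4\sum_{a\in A}\sum_{l<a}|e_{al}b_{al}|\Big)^2\le\Big(1+\frac{32M^2}{\lambda^3}\Big)\|p\|_P^2 .\qquad∎$$

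### A.3 Proof of Lemma 2

Since $x_i^2=1$, we have $(1+x_ih)r=x_i(1-h^2)$. The first product in (2) is therefore
$$(1+x_ih)(1+x_cm)+x_ix_c\,w(1-h^2).$$
By symmetry, the second is $(1+x_ih)(1+x_cm)+x_ix_c\,u(1-m^2)$. This proves (2).

Next, let $\rho$ be affine, with $L_U\rho=0$ and $\|\rho\|_P\le1$. For $B\subseteq U$ with $|B|\le3$,
$$\mathbb E[\rho\chi_B]=\mathbb E[\rho\,L_V\chi_B]=\sum_{j\in V\setminus U}\theta_j(B)\,\mathbb E[\rho X_j].$$
Since $|\mathbb E[\rho X_j]|\le1$, every polynomial $\varphi$ of degree at most three in $x_U$ satisfies
$$|\mathbb E[\rho\varphi]|\le D(U)\|\varphi\|_1. \tag{6}$$

We have $1-h^2=r^2+2rh$ and $1-m^2=s^2+2sm$. Substituting these into one factor of $q^2$ gives
$$q^2=(r-us)\cdot sq\ -\ (s-wr)\cdot rq\ +\ wr\cdot2hq\ -\ us\cdot2mq .$$
Apply (6) to the four terms, with $U$ equal to $T+c$, $T+i$, $T$ and $T$ respectively. Its hypotheses hold for the following reasons.

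- The factors $r-us$ and $s-wr$ are the residuals of $x_i$ on $T+c$ and of $x_c$ on $T+i$.
- The factors $wr$ and $us$ are annihilated by $L_T$. They are the projections of $s$ onto $r$ and of $r$ onto $s$. So all four first factors have $\|\cdot\|_P\le1$.
- Each second factor has degree at most three, depends only on the corresponding $x_U$, and has $\|\cdot\|_1\le2\|q\|_1$.

Thus $\|q\|_P^2\le8\Delta\|q\|_1$. Lemma 1 now gives $\|q\|_1^2\le264M^2\lambda^{-3}\Delta\|q\|_1$. ∎

### A.4 Proof of Theorem 2

Put $\alpha=\lambda^3/20$ and $\zeta=\epsilon\alpha\lambda/(4J)$. The hypothesis implies $264M^2\lambda^{-3}D(\sigma)\le\zeta$.

**Step 1. The sequence of swaps.** We transform $(1,\dots,n)$ into $\sigma$ by insertion sort. At the start of stage $c$, the ordering lists $V_{c-1}$ as in $\sigma$, followed by $c,\dots,n$. The predictor of $c$ is then $\mu_c$. We move $c$ to the left, past each $i<c$ that follows it in $\sigma$.

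In such a swap, let $U=\mathrm{pre}_\sigma(i)$. Then
$$T=U\cap V_{c-1},\qquad T+i=(U+i)\cap V_{c-1},\qquad T+c=U\cap V_c .$$
By Theorem 1, $\theta_j(B)=0$ when $B\subseteq V_t$ and $j>t$. So $D(W\cap V_t)\le D(W)$ for every set $W$. All three sets above therefore have defect at most $D(\sigma)$.

Call a swap *active* if $\mathbb E[rs]\ne0$. Other swaps change no predictor. There are at most $n^2$ active swaps, and each $q$ depends on at most $n$ variables.

In the special case, we label the nodes by the given topological order and let $i$ be the node that is moved. Each $c>i$ is swapped once, with $i$. At that time $m+wr=\mu_c$, so $w=\mu_c[i]$. Only children of $i$ can thus give active swaps. Moreover, $m=\mu_c-wx_i+wh$, and the new predictor of $i$ is $h+u(x_c-m)$. By induction from $h=\mu_i$, both $h$ and $m$ depend only on $\mathrm{MB}_G(i)$ in every active swap.

In both cases, there are at most $J$ active swaps, and each has a $q$ that depends on at most $M$ variables.

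**Step 2. The tables stay positive.** We prove two bounds by induction. The moving node $c$ always has a predictor of norm at most $1-\lambda$. After $t$ active swaps, every predictor has norm at most
$$1-2\alpha+4t\zeta/\lambda\ \le\ 1-\alpha. \tag{7}$$
Here the norm is $\|\cdot\|_1=\|\cdot\|_\infty$. Both bounds hold initially, since $2\alpha\le\lambda$.

Consider an active swap. The expression $m+w(x_i-h)$ is affine in $x_i$, and has absolute value at most $1-\lambda$ at $x_i=\pm1$. It equals $m$ at $x_i=h\in[-1,1]$. Hence $\|m\|_1\le1-\lambda$, which is the claim for $c$. Lemma 2 now applies and gives $\|q\|_\infty\le\zeta$. It remains to bound $h+us$.

*Case 1: $|u|\le2\zeta/\lambda$.* Then $\|h+us\|_1\le\|h\|_1+4\zeta/\lambda$, which preserves (7).

*Case 2: $|u|>2\zeta/\lambda$.* For $j\in T\cup\{0\}$, we have $|\mathbb E[X_iX_j]|\le1-\lambda$. To see this, condition on all variables with labels below $\max(i,j)$. Since $\|h\|_1\le1$ and $\mathbb E[s^2]\le1$,
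$$\frac uw=\frac{\mathbb E[r^2]}{\mathbb E[s^2]}\ge\mathbb E[r^2]=1-\mathbb E[X_ih]\ge\lambda .$$
By the definition of $q$, at every point,
$$1-h^2=\frac uw\Big(1-m^2+\frac qu\Big)\ge\lambda\Big(\lambda-\frac\lambda2\Big).$$
So $1-|h|\ge\lambda^2/4$, and (2) gives
$$(1+x_cm)\big(1+x_i(h+us)\big)\ge\lambda^3/4-\zeta\ge4\alpha .$$
The first factor lies in $(0,2]$, and $h+us$ does not involve $x_i$. Hence $\|h+us\|_1\le1-2\alpha$. This completes the induction and proves the first conclusion.

**Step 3. Adding the errors.** In every active swap, the first product in (2) is at least $\alpha\lambda$. The swap therefore multiplies the fitted probability of each $x$ by a factor within $\zeta/(\alpha\lambda)=\epsilon/(4J)$ of one. Its logarithm changes by at most $\epsilon/(2J)$. The initial fitted network is $P$, so the second conclusion follows.

The marginals of $P_\sigma$ and $P$ then also agree within a factor $e^{\pm\epsilon/2}$. So their conditional log-odds for $X_i$ given $x_{\mathrm{pre}_\sigma(i)}$ differ by at most $\epsilon$. A sign with log-odds $y$ has mean $\tanh(y/2)$, and the conditional mean under $P_\sigma$ is $\ell_i^\sigma$. This gives the third conclusion. ∎

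### A.5 Proof of Lemma 3

Put $\tau=\eta\lambda^2/(16k)$. By Hoeffding's inequality and a union bound, all moments of order at most four are estimated within $\tau$, except with probability $2(n+1)^4e^{-N\tau^2/2}\le\delta$. We work on this event, which implies (a).

Suppose that $|B|\le3$, $R\ge1$ and $\|L_U\chi_B\|_1\le R$. Let $d=\mathrm{fit}(B,U,R)-L_U\chi_B$. For every feasible $\ell$, the empirical and true means of $(\chi_B-\ell)X_j$ differ by at most $2R\tau$. For $\ell=L_U\chi_B$ the true means vanish, so the optimal value is at most $2R\tau$. Therefore
$$|\mathbb E[dX_j]|\le4R\tau\qquad\text{for all }j\in U\cup\{0\}.$$
It follows that $\|d\|_P^2\le4R\tau\|d\|_1$, and Lemma 1 gives $\|d\|_1\le132n^2\lambda^{-3}R\tau$.

If $U$ is ancestral or a singleton, then $X_U$ is itself a rank 2 network with the same $\lambda$ and $k$. Applying (5) in that network gives $|d[j]|=|\mathbb E[Z_jd]|\le8kR\tau/\lambda$ for $j\in U$.

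Taking $U=V$ and $R=2/\lambda$ proves (b). Taking $R=1$ proves (c). ∎

In the remaining proofs we assume the event of Lemma 3. By (b), a node $i$ passes in $S$ if $\theta_i(B)=0$ for all $B\subseteq S-i$. Conversely, if it passes, then $|\theta_i(B)|\le2\eta$ for all such $B$.

### A.6 Proof of Theorem 3

By Theorem 1, the largest node of $S$ always passes, so the algorithm does not fail. The ordering it finds satisfies $|\theta_j(B)|\le2\eta$ whenever $B\subseteq\mathrm{pre}_\sigma(j)$. Hence $D(\sigma)\le2n\eta=c_0\epsilon\lambda^7/n^4$, and Theorem 2 applies.

In particular, $\|\ell_i^\sigma\|_1\le1-\lambda^3/20$. Lemma 3(c) then gives
$$\Big|\frac{1+x_i\hat\mu_i}{1+x_i\ell_i^\sigma}-1\Big|\le\frac{180n^2\eta}{\lambda^4}\le\frac\epsilon{4n}.$$
Thus $|\log(\hat P/P_\sigma)|\le\epsilon/2$ everywhere. Together with $|\log(P_\sigma/P)|\le\epsilon/2$, this proves the theorem. ∎

### A.7 Proof of Theorem 4

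Suppose inductively that the current set is $S=S_t$, with $|S|\ge3$. Since $S$ is ancestral, a terminal node of $G[S]$ has no descendant in $S$. It passes by Theorem 1.

Suppose that a non-terminal node $i$ of $G[S]$ also passes. The marginal of $X_S$ is a rank 2 network on $G[S]$. For $B\subseteq S$, Theorem 1 shows that $L_V\chi_B$ involves only $x_S$, and so equals $L_S\chi_B$. The subnetwork therefore has the same coefficients $\theta_j(B)$ as the full network.

List $S$ in increasing order and move $i$ to the end. In this ordering, $\theta_j(B)=0$ whenever $j\ne i$ and $B$ precedes $j$. Also, $|\theta_i(B)|\le2\eta$ for $B\subseteq S-i$. The defect in the subnetwork is thus at most $2\eta\le c_0\beta\lambda^7/k^3$. By the special case of Theorem 2, $\mathbb E[X_i\mid x_{S-i}]$ is uniformly within $\beta/2$ of an affine function. This contradicts Assumption 3. So the algorithm moves to $S_{t+1}$.

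When $|S|\le2$, all nodes pass, because $L_V\chi_B=\chi_B$ for $|B|\le1$. The final ordering is therefore topological, except possibly for an edge between the nodes of a two-element set $S_t$.

Consider a node $i$ that is not an end of such a reversed edge. The set $\mathrm{pre}_\sigma(i)$ is ancestral, contains the parents of $i$, and contains no descendant of $i$. Hence $\ell_i^\sigma=\mu_i$.

If the edge $j\to i$ is reversed, then $i$ comes first and receives no parent. The predictor of $j$ is $\mathbb E[X_j\mid x_i]$, which has norm at most one. Its slope is $\mu_i[j]\,\mathrm{Var}(X_j)/\mathrm{Var}(X_i)$, which has absolute value at least $\gamma\lambda$.

In all cases, Lemma 3(c) bounds the error of each slope by $\eta<\gamma\lambda/2$. Thresholding therefore finds exactly the nonzero slopes. ∎

### A.8 Proof of Theorem 5

We use the following result of Chickering (1995). If $\pi_H(c)=\pi_H(i)+i$ in a DAG $H$, then reversing $i\to c$ gives a Markov equivalent DAG. Such an edge is called *covered*. Markov equivalent DAGs have the same Markov blankets.

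Let $H$ be Markov equivalent to $G$, and let $W$ be ancestral in $H$. By the Markov property and Assumption 4(i), for distinct $a,b\in W$,
$$I(a,b\mid W\setminus\{a,b\})\ \text{ is at least }\omega\text{ if }b\in\mathrm{MB}_{H[W]}(a),\text{ and is }0\text{ otherwise.} \tag{8}$$

Any assignment to at most three variables has probability at least $(\lambda/2)^3$. Its indicator, and the product of that indicator with $x_a$, have degree at most four and $\|\cdot\|_1=1$. By Lemma 3(a), the empirical influences with $|U|\le2$ therefore err by at most $16\eta/\lambda^3<\omega/2$.

Let $\sigma_S$ list $S$ in increasing order, followed by the deleted nodes, with the most recently deleted first. We maintain the following invariant.

> $\sigma_S$ is a topological order of some DAG $H$ that is Markov equivalent to $G$, and each deleted node has been assigned its parents in $H$.

It holds initially with $H=G$. For $S=\emptyset$, it proves the theorem.

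**Step 1. Passing nodes.** Let $i$ pass in $S$. Consider any ordering obtained from $\sigma_S$ by moving $i$ zero or more places to the right within $S$. In this ordering, $|\theta_j(B)|\le2\eta$ whenever $B$ precedes $j$. For $i$ and the deleted nodes, this holds because they passed. For the other nodes, it follows from Theorem 1.

The defect is thus at most $2n\eta$, and Theorem 2 applies. Every predictor $\ell=L_Ux_a$ in such an ordering is uniformly within $\epsilon/2$ of the conditional mean, and so
$$\|\ell\|_1\le1,\qquad\big|\,|\ell[b]|-I(a,b\mid U-b)\,\big|\le\epsilon/2\quad\text{for }b\in U. \tag{9}$$
By Lemma 3(c), fitting adds an error of at most $\epsilon/2$. Hence (8) gives $C_i=\mathrm{MB}_{H[S]}(i)$.

The largest node of $S$ passes and is terminal in $H[S]$. Its blanket there is its parent set, so it is accepted by Assumption 4(ii). The algorithm therefore does not fail.

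**Step 2. Accepted nodes.** Let $i$ be any accepted node. We move it to the end of $S$ one swap at a time, updating $H$ so that the ordering stays topological. Let $c$ be the next node. If $i\notin\pi_H(c)$, we keep $H$. If $i\to c$ is covered, we reverse it. Neither action changes $\mathrm{MB}_{H[S]}(i)$ or the parents of the deleted nodes.

If only these two cases occur, then $i$ ends as a terminal node of $H[S]$ with parent set $C_i$, and the invariant is preserved. It remains to exclude an edge $i\to c$ that is not covered.

Suppose that we meet such an edge. Use the notation (1), and put $\nu=m-wh$ and $g=h-um$. The predictors before the swap are $h$ and $\nu+wx_i$. After it they are $g+ux_c$ and $m$. The sets $T+i$ and $T+i+c$ are ancestral in $H$. So (8) and (9) give the following.

- All coefficients of these four predictors have absolute value at most one, and $|w|,|u|\ge\omega/2$.
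- For $j\in T$, $|h[j]|\ge\omega/2$ if $j\in\pi_H(i)$, and $|h[j]|\le\epsilon$ otherwise.
- For $j\in T$, $|\nu[j]|\ge\omega/2$ if $j\in\pi_H(c)$, and $|\nu[j]|\le\epsilon$ otherwise.

Lemma 2 gives $\|q\|_1\le528n^3\lambda^{-3}\eta\le\epsilon$. For distinct $j,l\in T$, the coefficient of $x_jx_l$ in $q$ then shows that
$$\big|w\,h[j]h[l]-u\,m[j]m[l]\big|=\big|w\,h[j]g[l]-u\,\nu[j]m[l]\big|\le\epsilon. \tag{10}$$
Note that $9\epsilon/\omega^2<\omega^3/16$. Since the edge is not covered, one of two cases holds.

*Case 1: some $j\in T$ is a parent of $c$ but not of $i$.* The second form of (10) gives $|m[l]|\le8\epsilon/\omega^2$ for all $l\in T-j$. If $i$ had two parents $l,l'$, the first form would give
$$\omega^3/8\le|w\,h[l]h[l']|\le9\epsilon/\omega^2,$$
which is false. So $|\pi_H(i)|\le1$. By the local Markov property, $I(i,j\mid\pi_H(i))=0$. Algorithm 2 tests this influence, so it would not have accepted $i$.

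*Case 2: some $j\in T$ is a parent of $i$ but not of $c$.* Now (10) gives $|g[l]|\le8\epsilon/\omega^2$ for all $l\in T-j$. Suppose that $c$ has two parents $l,l'\in T$. We have $(1-uw)m=\nu+wg$, and $0\le uw\le1$ by the Cauchy–Schwarz inequality. So $|m[l']|\ge\omega/2-8\epsilon/\omega^2\ge\omega/4$. Applying (10) to $l,l'$ gives
$$\omega^3/16\le|u\,\nu[l]m[l']|\le9\epsilon/\omega^2,$$
which is false. So $\pi_H(c)$ consists of $i$ and at most one other node. Now $I(c,j\mid\pi_H(c))=0$ is among the influences tested, and again $i$ would not have been accepted. ∎

## B Sample and Time Complexity

**Sample Complexity.** The upper bounds follow by substituting each value of $\eta$ into $N(\eta,\delta)$.

For the lower bounds, split the nodes into triples $i\to c\leftarrow j$, leaving at most two isolated nodes. Let all roots be uniform, and let $\mu_c=(1+x_i+x_j)/4$. Then $\mathbb E[X_i\mid x_{V-i}]=1/(4x_c+1+x_j)$, whose Fourier coefficient at $\{j,c\}$ is $1/24$. So Assumptions 1–3 hold with $k=3$, $\lambda=\gamma=1/4$ and $\beta=1/24$.

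There are $K=2^{\Omega(n\log n)}$ such graphs. An algorithm that receives at most $t$ bits has at most $2^t$ possible outputs for each value of its internal randomness. On a uniformly random one of these graphs, it succeeds with probability at most $2^t/K$. Constant success probability thus requires $\Omega(n\log n)$ black-box draws, or $\Omega(\log n)$ observational samples.

**Time Complexity.** Computing the empirical moments takes $O(Nn^4)$ operations. Each algorithm then solves $O(n^3)$ linear programs with $O(n)$ variables and constraints, and performs $O(n^5)$ further operations for its tests. We may round $\lambda$ down to a power of two, so that the entries of these programs have $O(\log N)$ bits. The total time is $O(Nn^4)+\mathrm{poly}(n,\log N)$.

## References

Abbeel, P., Koller, D., and Ng, A. Y. (2006). Learning Factor Graphs in Polynomial Time and Sample Complexity. *Journal of Machine Learning Research*, 7.

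Barik, A. and Honorio, J. (2019). Learning Bayesian Networks with Low Rank Conditional Probability Tables. *Advances in Neural Information Processing Systems*. arXiv:1905.12552.

Candès, E. and Tao, T. (2007). The Dantzig Selector: Statistical Estimation When $p$ Is Much Larger Than $n$. *Annals of Statistics*, 35.

Chickering, D. M. (1995). A Transformational Characterization of Equivalent Bayesian Network Structures. *Uncertainty in Artificial Intelligence*.

Chickering, D. M., Heckerman, D., and Meek, C. (2004). Large-Sample Learning of Bayesian Networks Is NP-Hard. *Journal of Machine Learning Research*, 5.

Feng, S. and Chen, W. (2023). Combinatorial Causal Bandits. *AAAI Conference on Artificial Intelligence*. arXiv:2206.01995.

Franquesa Monés, M., Zhang, J., and Uhler, C. (2026). On the Number of Conditional Independence Tests in Constraint-Based Causal Discovery. arXiv:2603.21844.

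Gao, M. and Aragam, B. (2021). Efficient Bayesian Network Structure Learning via Local Markov Boundary Search. *Advances in Neural Information Processing Systems*. arXiv:2110.06082.

Ghoshal, A. and Honorio, J. (2018). Learning Linear Structural Equation Models in Polynomial Time and Sample Complexity. *Artificial Intelligence and Statistics*.

Loh, P.-L. and Bühlmann, P. (2014). High-Dimensional Learning of Linear Causal Networks via Inverse Covariance Estimation. *Journal of Machine Learning Research*, 15.

Mesters, G., Ribot, A., Seigal, A., and Zwiernik, P. (2026). Causal Discovery under Mean Independence and Linearity. arXiv:2605.04381.

Mokhtarian, E., Akbari, S., Ghassami, A., and Kiyavash, N. (2021). A Recursive Markov Boundary-Based Approach to Causal Structure Learning. arXiv:2010.04992.

Qaqish, B. F. (2003). A Family of Multivariate Binary Distributions for Simulating Correlated Binary Variables with Specified Marginal Means and Correlations. *Biometrika*, 90.

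Schultheiss, C. and Bühlmann, P. (2023). Ancestor Regression in Linear Structural Equation Models. *Biometrika*, 110.

Shachter, R. D. (1986). Evaluating Influence Diagrams. *Operations Research*, 34.

Wang, Y. S. and Drton, M. (2020). High-Dimensional Causal Discovery under Non-Gaussianity. *Biometrika*, 107.

Wermuth, N., Marchetti, G. M., and Cox, D. R. (2009). Triangular Systems for Symmetric Binary Variables. *Electronic Journal of Statistics*, 3.
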